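# Integrated Logistics with Outliers: A Constant-Factor Approximation for Buy-at-Bulk $p$-Median with a Service Quota

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a logistics problem in which the facilities, the transport network and the set of customers are all chosen together. We are given a metric, clients with unit demands, uncapacitated potential facilities with opening costs, and a list of cable types available on every edge. We must open at most $p$ facilities and connect at least $q$ clients to them, at minimum total opening and cable cost.

We give a deterministic polynomial time approximation algorithm whose ratio is an absolute constant, independent of the number of cable types. It obeys both the facility limit and the quota exactly. The result holds for any nondecreasing subadditive cost per unit length that is common to all edges. The problem contains $k$-MST, $k$-median with outliers, and the three problems in Ravi and Sinha's study of integrated logistics.

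## 1 Introduction

A firm moving into a new region seldom plans to supply everyone there. It sets a target market share and a limit on the number of plants. It must then decide where to build, whom to supply, and how to ship. When transport has economies of scale, these decisions depend on each other. A remote town may be cheap to supply if its neighbors fill the rest of the truck, and very expensive otherwise.

Ravi and Sinha [18] combined the location and shipping decisions for a prescribed set of clients. They gave an $O(k)$ approximation for facility location with $k$ cable types (KCFL), and a bicriteria approximation for the median version with one cable type. In this paper the algorithm also chooses the clients. We call the result the *quota logistics* problem (QL).

### 1.1 Previous work

When all clients must be served, Guha, Meyerson and Munagala [13] and Talwar [21] gave constant factors for a single sink. Friggstad, Rezapour, Salavatipour and Soto [10] obtained an LP-based $O(k)$ bound for KCFL. Zhao and Xiao [22] recently gave constant factors for KCFL and its matroid version, answering the questions left open in [18]. They also treated hard facility capacities with one cable type [23]. The reduction in [22] writes the network cost as a sum of individual connection costs. These costs depend on the set of clients being served, so the reduction does not apply when that set is unknown.

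When clients may be left out, constant factors are known at the two extremes of transport cost. With one facility and a cost that is independent of the load, we have the $k$-MST problem [5, 11]. With cost proportional to the load, we have facility location with outliers [7] and $k$-median with outliers. Chen [8] gave the first constant factor for the latter, and iterative rounding later gave much better ones [16, 14].

For general economies of scale, Awerbuch and Azar [3] posed the one-facility case under the name *selective* network design and gave a polylogarithmic ratio. Tree embeddings [9] and dynamic programming give $O(\log |V|)$ for QL, and we know of no better ratio for it in the literature. The one-facility problem with edge-dependent cable types is studied in [15].

### 1.2 Our results

**Theorem 1** *There is a deterministic polynomial time $O(1)$ approximation for QL with unit demands, uncapacitated facilities and the same cable types on all edges. It opens at most $p$ facilities and serves at least $q$ clients. The constant does not depend on the cable types or their number.*

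The constant is very large, and we make no attempt to reduce it.

The algorithm repeatedly halves the number of clients by which it misses the quota. Gaining clients raises the cost, so the cost has to be brought back down in every round. We do this through a dichotomy. If some affordable solution exceeds the quota noticeably, approximating that solution already meets the quota. If none does, then each of our facilities serves either almost only clients of the optimum or almost none of them. This structure lets us reduce the cost while losing few clients.

Section 2 sets up a linear program. Section 3 rounds it when almost all clients are served. Section 4 proves the one-facility result that we need as a subroutine. There a constant loss of coverage per cable type would compound, and we avoid it with a weighted potential function. Section 5 proves Theorem 1.

## 2 The quota logistics problem

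### 2.1 Problem definition

We are given a finite metric $(V,c)$, viewed as a complete graph, and a set $D$ of $n$ unit-demand clients. Several clients may share a vertex. Each potential facility $a\in\mathcal F\subseteq V$ has an opening cost $\phi_a\ge0$. A cable of type $(\sigma,\delta)$ carries $x$ units at cost $\sigma+\delta x$ per unit length. Let $f(x)$ be the minimum of this over the types, with $f(0)=0$. The function $f$ is nondecreasing, concave and subadditive.

A *solution* opens a set $F$ of at most $p$ facilities and routes each client of some set $S\subseteq D$ to $F$. Its cost is $\phi(F)+\sum_e c_e f(\text{load of }e)$. Its *deficit* is $q-|S|$, and it is *feasible* if the deficit is at most zero. QL asks for a cheapest feasible solution, whose cost we call $OPT$.

By concavity, a routing can be turned in polynomial time, at no extra cost, into a forest with one facility per tree (see [22, Lemma 2]). We keep solutions in this form. Facility $a$ then has a *cluster* $S_a$ of clients and a cost $C_a$, which includes $\phi_a$.

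Leaving aside trivial cases, we assume $f(1)>0$, $1\le p\le|\mathcal F|$ and $OPT>0$. By trying powers of two, we may assume that we know a budget between $OPT$ and $2\,OPT$. A subroutine *fails* if it does not achieve its stated guarantee, and failure shows that its hypothesis is false.

Write $N(v,r)$ for the closed ball of radius $r$ around $v$, and $\partial X$ for the edges leaving $X$. For edge capacities $z$, let $c(z)=\sum_e c_ez_e$. If open balls of radii $R_a$ around points $v_a$ are disjoint, then

$$\sum_a\int_0^{R_a} z(\partial N(v_a,t))\,dt\le 2c(z). \tag{1}$$

Indeed, an edge $e$ meets at most two of the balls, and contributes at most $c_ez_e$ to each.

### 2.2 Hardness and relation to other problems

With $q=n$, QL includes KCFL and its median version. With $f(x)=x$ and no opening costs, it is $k$-median with outliers. With one free facility and $f(x)=1$ for $x>0$, it includes rooted $k$-MST. It contains the Steiner tree problem, so it has no approximation scheme unless P = NP.

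Let $g$ be any nondecreasing subadditive cost function with $g(0)=0$. The types $(g(t),g(t)/t)$ for $t=1,\dots,n$ satisfy $g\le f\le2g$ on $\{1,\dots,n\}$. So Theorem 1 holds for $g$, given its values. In particular it holds for capacitated cables bought in whole copies.

### 2.3 Lower bound

We first preprocess the cables, much as in [13], using a parameter $M>0$. Raise each $\delta$ to at least $\sigma/M$, and add the type $(0,f(1))$. Round each positive $\sigma$ up to a power of 2 and each $\delta$ up to a power of 64. Delete dominated types, and number the rest $0,\dots,k$ by increasing fixed cost. Then

$$\sigma_0=0,\qquad \sigma_{i+1}\ge2\sigma_i,\qquad \delta_{i+1}\le\delta_i/64,\qquad u_i:=\sigma_i/\delta_i\le2M.$$

For $x\ge1$ we have $f(x)\le\min_i(\sigma_i+\delta_ix)\le64(1+x/M)f(x)$. Unless stated otherwise, $M=n$.

Our program stacks one relaxation of the connected facility location kind [20] for each cable type. Variable $x_j\in[0,1]$ says that client $j$ is served. Variable $y_a\in[0,1]$ says that $a$ is open. Variable $z^i_e\ge0$ says that edge $e$ has type at least $i$, and $z^{k+1}=0$. Variable $h^i_{jv}\ge0$ says that $v$ is where $j$ first reaches such cables or its facility. For each client $j$ and each $1\le i\le k+1$ we require

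$$\sum_v h^i_{jv}=x_j,\qquad \sum_{v\in X}h^i_{jv}\le z^i(\partial X)+y(X)\quad\text{for all }X\subseteq V.$$

We also require $y(V)\le p$. A point satisfying these constraints is a *plan*. Its *value* is

$$L=\sum_a\phi_ay_a+\sum_{i=1}^k\sigma_ic(z^i)+\sum_jL_j,\qquad\text{where } L_j=\sum_{i=1}^{k+1}\delta_{i-1}\sum_v c(j,v)h^i_{jv}.$$

The constraints can be separated by minimum cut computations, so we can optimize over plans in polynomial time.

**Lemma 1** *A solution of cost $C$ serving $s$ clients gives a plan of value at most $128(1+s/M)C$, in which $x$ and $y$ are its indicator vectors.*

**Proof:** Give each used edge the lowest type that is cheapest for its load. Loads do not decrease towards the facility, so neither do types. Put $z^i_e=1$ on edges of type at least $i$. Put $h^i_{jv}=1$ at the first vertex of $j$'s path after which all edges have type at least $i$. The constraints hold. An edge of type $t$ and load $w$ contributes at most $\sum_{i\le t}\sigma_i+w\sum_{i\ge t}\delta_i\le2(\sigma_t+\delta_tw)$ per unit length. □

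Fix a plan and $\theta>0$. Let $r_i(v,\theta)$ be the least $r\geq 0$ such that every $X\supseteq N(v,r)$ has $z^i(\partial X)+y(X)\ge\theta$. For $0\le i\le k$ define

$$P_i(v,\theta)=32\sum_{t=i}^k\delta_t\,r_{t+1}(v,\theta).$$

This estimates the remaining cost of a client at $v$ that already travels on type $i$. It is nondecreasing in $\theta$. It is infinite if $\theta>y(V)$. Otherwise it is finite and $64\delta_i$-Lipschitz in $v$, since each radius is 1-Lipschitz. Recall that $64\delta_i\le\delta_{i-1}$. The definition and Markov's inequality give, respectively,

$$P_{i-1}=32\delta_{i-1}r_i+P_i,\qquad P_0(j,\theta)\le \frac{32L_j}{x_j-\theta}\quad\text{for }\theta<x_j. \tag{2}$$

### 2.4 Bundles

As in [13], we aggregate demand in stages $i=1,\dots,k$. A *bundle* $b$ is a set of $w_b$ clients that have been routed to a vertex $v_b$. Initially the bundles are single clients.

After stage $i$, every bundle will have weight at least $u_i$. It can therefore move on type $i$ at cost at most $2\delta_i$ per client per unit length. In stage $i$, a bundle is *light* if $w_b<u_i$, and only light bundles are changed. By subadditivity, we may pay for each movement separately.

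**Lemma 2** *Let $z$ be edge capacities and let $\tau>0$. Suppose each bundle $b$ in a family has numbers $\ell_b\ge2r_b\ge0$ such that $z(\partial X)\ge\tau$ whenever $N(v_b,r_b)\subseteq X\subseteq N(v_b,\ell_b)$. In polynomial time we can designate some bundles as centers and find a forest of length at most $6c(z)/\tau$, such that each $b$ is within $4r_b$ of a center and the tree containing a center $b$ is longer than $\ell_b$.*

**Proof:** Scan the bundles by increasing $r_b$. Make $b$ a center unless it is within $4r_b$ of an earlier center. The balls $N(v_b,2r_b)$ of the centers are disjoint, so (1) gives $\tau\sum r_b\le2c(z)$, summed over centers.

For each center, $z$ supports a flow of value $\tau$ from $N(v_b,r_b)$ to the complement of $N(v_b,\ell_b)$. Extend its paths back to $v_b$ with new capacity of cost at most $\tau r_b$. This gives capacities $z'$ with $c(z')\le3c(z)$.

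Call $X$ *active* if it contains a center $b$ with $\operatorname{diam}(X)\le\ell_b$. Every active set has $z'(\partial X)\ge\tau$, and a union of inactive sets is inactive. Run the primal-dual method [1, 12]. That is, raise the duals of all active components uniformly and add tight edges until no component is active. Then delete unnecessary edges in reverse order. The total dual is at most $c(z')/\tau$.

At any moment, the surviving edges added later form a minimal augmentation of the current components. Contract these components and consider a nontrivial tree of the augmentation. Fix a diametral pair of its original vertices. An inactive leaf containing neither of the two could be cut off, leaving both sides inactive. So the tree has at most two inactive leaves, and its active nodes have average degree at most two. Hence the forest costs at most twice the dual. □

We use the lemma through the following **merge step**. It applies in stage $i$ to light bundles with a common $\theta$ and with $r_b=r_i(v_b,\theta)$.

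Move each bundle to its center. Traverse the centers of each tree $T$ by a path of length at most $2c(T)$. Cut the bundles along it into consecutive groups, ending a group as soon as its weight reaches $u_i$. Gather each group along the path on type $i$, at whichever of its centers has the smallest $P_i(\cdot,\theta)$. The effects are as follows.

- Each client of $b$ pays at most $8\delta_{i-1}r_b$ to reach its center. The value of $P_i(\cdot,\theta)$ at its location rises by at most $4\delta_{i-1}r_b$.
- Groups weigh less than $2u_i$, so gathering costs at most $6\sigma_ic(T)$ for tree $T$.
- Each tree leaves at most one light bundle, its *leftover*.

## 3 Serving almost all clients

### 3.1 Routing

For a plan, let $R(v)$ be the least radius with $y(N(v,R(v)))\ge1/2$.

**Lemma 3** *Consider a plan of value $L$. Let $S$ be a set of clients with $x_j\ge7/8$, and let $F$ be any vertex set with $c(j,F)\le7R(j)$ for all $j\in S$. Then we can route $S$ to $F$ at cable cost $O(L)$.*

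**Proof:** Use $\theta=3/4$. We track the money spent plus $4\sum_bw_bP_i(v_b,\theta)$, summed over undelivered bundles. By (2), this starts at $O(L)$. Bundles will always sit at locations of clients of $S$.

In stage $i$, send each light bundle with $R(v_b)\le8r_b$ directly to $F$. This costs at most $112\delta_{i-1}r_b$ per client, which the drop from $4P_{i-1}$ to $4P_i$ covers.

For the other light bundles, put $\ell_b=R(v_b)/2$. Subsets of $N(v_b,\ell_b)$ have $y$-mass below $1/2$. So Lemma 2 applies to $z^i$ with $\tau=1/4$, and we perform the merge step. Its per-client terms are again covered by (2).

The leftover of a tree $T$ sits at a center $b$ with $R(v_b)<2c(T)$. We send it to $F$ on type $i$, at cost at most $28\sigma_ic(T)$. Thus stage $i$ raises the tracked quantity by $O(\sigma_ic(z^i))$.

After stage $k$, send every bundle to $F$. This costs at most $14\delta_kR(v_b)\le P_k(v_b,\theta)$ per client. □

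### 3.2 Opening at most $p$ facilities

The next proof uses filtering [19] and the nearest-neighbor closing argument of Charikar, Guha, Tardos and Shmoys [6].

**Lemma 4 (Trim)** *Let $U\subseteq D$ and $B,\nu>0$. Suppose some solution of cost at most $B$ serves all but at most $\nu$ clients of $U$. Then we can find a solution of cost $O(B)$ that serves all but $O(\nu)$ clients of $U$.*

**Proof:** Find a plan on $U$ of value $O(B)$ with $\sum_j(1-x_j)\le\nu$. The set $S=\{j:x_j\ge7/8\}$ omits at most $8\nu$ clients.

Scan $S$ by increasing $R(j)$. Select $j$ unless it is within $6R(j)$ of an earlier selected client. For each selected $j$, open the cheapest facility in $N(j,R(j))$. These balls are disjoint, so the open set $F$ costs at most $2\sum_a\phi_ay_a$. Lemma 3 routes $S$ to $F$ at cost $O(B)$. We are done unless $s=|F|-p$ is positive.

For $a\in F$, let $w_a=|S_a|$ and $d_a=c(a,F-a)$. The open balls of radii $d_a/2$ around the facilities are disjoint. Each contains the ball from which its facility was chosen. Let $1-\eta_a$ be the $y$-mass of the open ball around $a$, capped at 1. Then $0\le\eta_a\le1/2$ and $\sum_a\eta_a\ge s$.

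Put $\psi_a=\min\{f(w_a)d_a,\ w_aB/\nu\}$. We claim that $\sum_a\eta_a\psi_a=O(B)$. Each facility with $\eta_aw_a>0$ falls into one of three cases.

(a) At least a quarter of $S_a$ has $1-x_j\ge\eta_a/2$. Then $\eta_a\psi_a\le(8B/\nu)\sum_{j\in S_a}(1-x_j)$. These terms total at most $8B$.

(b) At least a quarter of $S_a$ is farther than $d_a/8$ from $a$. Then $C_a\ge f(w_a/4)d_a/8\ge\psi_a/32$. These terms total $O(B)$.

(c) At least half of $S_a$ is within $d_a/8$ of $a$ and has $x_j>1-\eta_a/2$. Let $i\geq 1$ be least such that $z^i(\partial N(a,t))<\eta_a/4$ for some $t\in[d_a/4,d_a/2)$. It exists because $z^{k+1}=0$. Each of these clients has $h^i$-mass more than $\eta_a/4$ outside $N(a,t)$. So

$$\sum_{j\in S_a}L_j\ge\delta_{i-1}w_a\eta_ad_a/64.$$

If $i>1$, the choice of $i$ also gives

$$\sigma_{i-1}\int_0^{d_a/2}z^{i-1}(\partial N(a,t))\,dt\ge\sigma_{i-1}\eta_ad_a/16.$$

Now use $f(w_a)\le\sigma_{i-1}+\delta_{i-1}w_a$ and $\sigma_0=0$, and apply (1) to each cable type. These terms also total $O(B)$, which proves the claim.

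Since $\eta_a\le1/2$ and $\sum_a\eta_a\ge s$, there are at least $2s$ facilities, and the $2s$ smallest values $\psi_a$ total $O(B)$. With consistent tie-breaking, the nearest-neighbor graph on $F$ is a forest. Two-color it, and close $s$ facilities of one color among these $2s$.

For each closed $a$, either forward its clients to its nearest neighbor, which stays open, or drop them, according to which term attains $\psi_a$. This costs $O(B)$ and drops $O(\nu)$ clients. □

## 4 The single-facility problem

In this section there is one facility $o$, and it is free.

### 4.1 Overview of our approach

We first look for a set of clients with small average cost. The plan may serve different clients to very different extents $\theta$, and we cannot afford a separate forest for each extent. We distinguish two situations. If raising a bundle's extent would make its onward journey much dearer, then few extents of this kind occur near any vertex. Otherwise we can raise its extent, and the gain pays for the losses of random sampling.

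We need the following result. It is the arborescence packing theorem of Bang-Jensen, Frank and Jackson [4], in the polynomial time form of Post and Swamy [17], applied to a bidirected graph.

**Theorem 2 ([4, 17])** *Given nonnegative rational edge capacities $z$ and a root, one can find in polynomial time trees $T$ containing the root, with weights $\omega_T\ge0$ summing to 1, such that the following hold. Each edge $e$ lies in trees of total weight at most $2z_e$. Each other vertex lies in trees of total weight at least the smaller of 1 and its edge-connectivity to the root under $z$.*

### 4.2 Finding a cheap bundle

**Lemma 5** *Suppose some $s\ge1$ clients of $U$ can be routed to $o$ at cost at most $B$. Then we can find a nonempty set of at most $s$ clients of $U$, and route it to $o$ at cost $O(B/s)$ per client.*

**Proof:** Let $\varepsilon_0\le1/4$ be a small absolute constant, and take $M=\varepsilon_0s$. By Lemma 1, we can find a plan with $y_o=1$, $\sum_jx_j\ge s$ and value at most $128(1+1/\varepsilon_0)B$. Scale the metric so that this bound equals $\varepsilon_0s$. It now suffices to deliver one bundle at cost at most 1 per client. All our bundles will have weight 1 or weight less than $2u_k\le s$.

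Each bundle has an *extent* $\theta_b\le1$ and a *reserve* $\alpha_b\le1/2$, both powers of two. After stage $i$, its *surplus* is

$$g_b=1-\alpha_b-\frac{\text{cost of assembling }b}{w_b}-P_i(v_b,\theta_b).$$

We discard bundles with $g_b\le0$. Our potential is

$$\Psi=\sum_b\alpha_b^4\,\theta_b\,w_b\,g_b.$$

Initially, each client with $x_j>0$ gets reserve $1/2$ and extent in $(x_j/4,x_j/2]$. By (2), $\theta_jg_j\ge x_j/8-32L_j$. So initially $\Psi\ge(1/8-32\varepsilon_0)s/16$.

We will show that stage $i$ lowers $\Psi$ by $O(\sigma_ic(z^i)+u_i)$, with a constant independent of $\varepsilon_0$. The $u_i$ grow geometrically up to at most $2\varepsilon_0s$, so these losses total $O(\varepsilon_0s)$. Hence some bundle survives if $\varepsilon_0$ is small enough. Moving it to $o$ costs at most $2\delta_kc(v_b,o)\le P_k(v_b,\theta_b)$ per client. Its surplus is positive, so its total cost per client is below 1.

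*Setting up stage $i$.* Attach an auxiliary vertex $o'$ to $o$ by an edge of length $1/\delta_i$ and capacity 1, and extend the metric by shortest paths. Let $z$ be $z^i$ together with this edge, and let $Z=c(z)$. We must bound the loss by $O(\sigma_iZ)$.

Put $r_b=r_i(v_b,\theta_b)$. Positive surplus implies $\delta_{i-1}r_b<1/32$. Every $X\subseteq V$ containing $N(v_b,r_b)$ has $z(\partial X)\ge\theta_b$. All balls below have radius less than $1/\delta_i$, so they avoid $o'$.

We treat the light bundles of each reserve $\alpha$ separately. Put $\eta=\alpha/36$ and $\ell=\eta/(64\delta_i)$. Then $P_i$ changes by at most $\eta$ over distance $\ell$. Call $b$ *rigid* if

$$P_i(v_b,64\theta_b)>P_i(v_b,\theta_b)+3\eta+4\delta_{i-1}r_b,$$

and *flexible* otherwise. A flexible bundle has $64\theta_b\le1$, since the left side is finite.

*Rigid bundles.* For those of extent $\theta$, put $\ell_b=2r_b+\ell$ and $W_\theta=\bigcup_bN(v_b,\ell_b)$. Let $z_\theta$ be $z$ restricted to edges meeting $W_\theta$. Apply the merge step with $z_\theta$ and $\tau=\theta$. Keep the extent and reserve, and discard the leftovers.

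The per-client terms are covered by (2). Each tree $T$ then lowers $\sum w_bg_b$ by at most $6\sigma_ic(T)+u_i$. This is $O(\sigma_ic(T)/\alpha)$, because $c(T)>\ell$. The forest has length at most $6c(z_\theta)/\theta$, so $\Psi$ drops by $O(\alpha^3\sigma_ic(z_\theta))$.

For $v\in W_\theta$, the Lipschitz bound gives

$$P_i(v,\theta)\le1\qquad\text{and}\qquad P_i(v,64\theta)>P_i(v,\theta)+\eta.$$

By monotonicity in $\theta$, a fixed $v$ satisfies these for at most $1+1/\eta$ extents in each residue class of $\log_2\theta$ modulo 6. Hence $\sum_\theta c(z_\theta)=O(Z/\alpha)$. The rigid bundles of reserve $\alpha$ therefore lose $O(\alpha^2\sigma_iZ)$ in all.

*Flexible bundles.* Classify these by $\rho$, the least multiple of $\eta/\delta_{i-1}$ exceeding $r_b$. There are $O(1/\alpha)$ classes. Fix one.

Scan its bundles by decreasing extent. Make $b$ a center unless it is within $4\rho$ of an earlier center, which then becomes its center. By (1), $\rho\sum\theta_b\le2Z$, summed over centers. As in Lemma 2, extra capacity of cost at most $2Z$ makes each center $b$ at least $\theta_b$-connected to $o'$.

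Apply Theorem 2 with root $o'$. It gives trees with $\sum_T\omega_Tc(T)\le6Z$. Assign each bundle $b$ to trees that contain its center and have total weight exactly $\theta_b$. This requires splitting at most one tree into two copies for each bundle.

A tree that contains a center is longer than $\ell$. So a traversal of its centers can be cut into at most $3c(T)/\ell$ stretches of length at most $\ell$. Consider a stretch with first vertex $v$. A bundle assigned to it is within $4\rho+\ell$ of $v$. Flexibility gives

$$P_i(v,64\theta_b)\le P_i(v_b,\theta_b)+8\delta_{i-1}r_b+8\eta<1. \tag{3}$$

Divide the bundles of the stretch into at most $1/\eta$ *groups*, according to $\lfloor P_i(v,64\theta_b)/\eta\rfloor$. For a group $G$, let $\omega_G$ be the weight of its tree and let $\theta_G=\max_{b\in G}64\theta_b$. Then

$$\sum_{G\ni b}\omega_G=\theta_b,\qquad \sum_G\omega_G\le\frac{18Z}{\eta\ell}=O(\delta_iZ/\alpha^2).$$

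Select each group independently with probability $32\omega_G/\theta_G$. For any bundle, the probabilities of its groups sum to at most $1/2$. Keep only the bundles that lie in exactly one selected group.

In each selected group $G$, pack the kept bundles into lots of weight in $[u_i,2u_i)$, discarding a remainder of weight below $u_i$. Move the members of each lot to their centers, and gather them along the stretch at $v$ on type $i$. The lot becomes a bundle of extent $\theta_G$ and reserve $\alpha/2$.

A client of $b$ pays at most $8\delta_{i-1}\rho+2\delta_i\ell\le8\delta_{i-1}r_b+9\eta$ for this. By (3) and the choice of groups,

$$P_i(v,\theta_G)\le P_i(v_b,\theta_b)+8\delta_{i-1}r_b+9\eta.$$

The two increases total at most $16\delta_{i-1}r_b+\alpha/2$. They are covered by (2) and the released reserve. So a lot's surplus is at least the weighted average of its members' old surpluses.

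Before remainders are discarded, the expected contribution of $b$ to $\Psi$ is therefore at least

$$\Big(\frac\alpha2\Big)^4\sum_{G\ni b}\theta_G\cdot\frac{32\omega_G}{\theta_G}\cdot\frac12\cdot w_bg_b=\alpha^4\theta_bw_bg_b.$$

This is its old contribution. The remainders subtract at most $(\alpha/2)^4\sum_G32\omega_Gu_i=O(\alpha^2\sigma_iZ)$ in expectation.

The selection can be made deterministic. The lower bound just used is $(\alpha/2)^4$ times

$$\sum_{G\text{ selected}}\theta_G\Big(\sum_{b\in G\text{ kept}}w_bg_b-u_i\Big).$$

By independence, its conditional expectations can be computed in polynomial time, so we fix the choices one at a time.

Summing over $\rho$, the flexible bundles of reserve $\alpha$ lose $O(\alpha\sigma_iZ)$. Finally, summing both kinds of loss over $\alpha=1/2,1/4,\dots$ gives $O(\sigma_iZ)$. □

### 4.3 Meeting the quota

**Theorem 3** *There is an absolute constant $\beta\ge1$ with the following property. Given a nonempty vertex set $F$, a client set $U$ and an integer $s\le|U|$, we can route $s$ clients of $U$ to $F$ at cable cost at most $\beta$ times the minimum, in polynomial time.*

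**Proof:** Contract $F$ to one free facility $o$. Let $S^*$ be an optimal set of $s$ clients, and let $B$ be between its cost and twice its cost. We maintain a set $S$ routed at cost $O(B)$, with $s-|S|\le m$. Initially $S=\emptyset$ and $m=s$.

For a small constant $\varepsilon_1$, apply Lemma 5 repeatedly to $U\setminus S$ with parameter $\lceil\varepsilon_1m\rceil$, adding each output to $S$. Stop when $|S|\ge s$ or the lemma fails. At most $m+\lceil\varepsilon_1m\rceil$ clients are added, so they cost $O(B/\varepsilon_1)$. If $|S|\ge s$, discard any excess and finish.

Otherwise $|S^*\setminus S|<\varepsilon_1m$. Since $|S|<|S^*|$, both $|S\setminus S^*|$ and $s-|S|$ are below $\varepsilon_1m$. The set $S\cap S^*$ can be routed at cost at most $B$, so Lemma 4 applies to $S$ with $\nu=\varepsilon_1m$.

Its output costs $O(B)$, whatever the previous cost was. It falls short of $s$ by $O(\varepsilon_1m)$, which is at most $m/2$ for suitable $\varepsilon_1$. Halve $m$ and repeat. Once $m<1$, the quota is met. □

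## 5 The general problem

### 5.1 Exchanging facilities

We pad every solution to exactly $p$ facilities with free dummies, which cannot serve clients.

Our moves are swaps in the style of Arya et al. [2]. The *swap* $(a,a',s)$ closes $a\in F$, deletes its tree and opens $a'$, which may be a dummy. It then uses Theorem 3 to route $s$ clients of $(D\setminus S)\cup S_a$ to $F-a+a'$. Its *price* is $\phi_{a'}$ plus the cost of this routing. Its *gain* is $s-|S_a|$. The swap raises the total cost by at most its price minus $C_a$. There are polynomially many swaps.

Consider two solutions $(F,S)$ and $(F^*,S^*)$, of costs $C$ and $C^*$. Match their real facilities greedily, closest pair first, and complete this arbitrarily to a bijection $a\mapsto a^*$ from $F$ to $F^*$. For $a\in F$ define

$$I_a=S_a\cap S^*,\qquad J_a=S^*_{a^*}\cap S,\qquad Y_a=S^*_{a^*}\setminus S.$$

Suppose $I_a\ne\emptyset$. By greediness, either $a$ or its nearest facility in $F^*$ belongs to a matched pair of length at most $c(a,F^*)$. Therefore

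$$\text{some matched pair has both ends within }2c(a,F^*)\text{ of }a. \tag{4}$$

**Lemma 6** *The swaps $(a,a^*,|I_a|+|Y_a|)$ for $a\in F$ have total gain $|S^*|-|S|$. Their total price is at most $A(C+C^*)$, for an absolute constant $A\ge1$.*

**Proof:** The sets $I_a$ and $Y_a$ partition $S^*$, which gives the first claim. For the second, Theorem 3 lets us bound the cost of serving $I_a\cup Y_a$ instead.

Opening $a^*$ and serving $Y_a$ costs at most $C^*_{a^*}$. If $I_a\ne\emptyset$, let $\rho_a=c(a,F-a+a^*)$. Routing $I_a$ through $a$ costs at most $C_a+f(|I_a|)\rho_a$.

The set $F-a+a^*$ contains an end of every matched pair, so (4) gives $\rho_a\le2c(a,F^*)$. The open balls of radii $\rho_a/2$ are therefore disjoint and avoid $F^*$.

Let $z_e$ be the sum, over the two solutions, of $f$ applied to the load of $e$. The two paths of a client of $I_a$ form a walk from $a$ to $F^*$. By subadditivity, $z(\partial N(a,t))\ge f(|I_a|)$ for $t<\rho_a/2$. Now (1) gives $\sum_af(|I_a|)\rho_a\le4(C+C^*)$. □

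**Lemma 7** *For every $H\subseteq F$, there is a solution of cost $O(C+C^*)$ whose client set is*

$$(S\cap S^*)\ \cup\ \bigcup_{a\in H}S_a\ \cup\ \bigcup_{a\notin H}Y_a.$$

**Proof:** Open $F'=H\cup\{a^*:a\notin H\}$. Clients outside $S\cap S^*$ keep their original paths. Move each $I_a$ to $a$, at total cost at most $C$.

The moved clients can be routed to $F^*$ at cost at most $C+C^*$. Lemma 1 thus gives a plan for them of value $O(C+C^*)$ with $R(v)=c(v,F^*)$. By (4), $c(a,F')\le2R(a)$ wherever they sit. Lemma 3 routes them to $F'$. □

**Lemma 8** *There is a solution of cost at most $C+2C^*$ that serves*

$$|S^*|+\sum_{a\in F}\min\{|S_a\cap S^*|,\ |S_a\setminus S^*|\}$$

*clients.*

**Proof:** Start from $(F^*,S^*)$. In each $S_a$, pair as many clients $j\notin S^*$ as possible with distinct clients $j'\in S^*$. Route $j$ to $a$, back along the path of $j'$, and then along with $j'$ to $F^*$. This uses at most the loads of the first solution, and at most doubles those of the second. □

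### 5.2 Gaining clients and reducing cost

**Lemma 9 (Grow)** *There is an absolute integer constant $\kappa\geq 2$ with the following property. Suppose we have a solution of cost at most $\hat C$ that falls short of a real target $Q$ by $g>0$. Suppose some solution of cost at most $\hat C$ serves at least $Q$ clients. Then we can find a solution of cost at most $\kappa\hat C$ that falls short of $Q$ by at most $(1-1/\kappa)g$.*

**Proof:** Suppose the current cost is at most $2\hat C$ and the current shortfall is at least $g/2$. By Lemma 6, some swap has gain $\Delta\ge1$ and price at most $3A\hat C\min\{1,2\Delta/g\}$. Perform such swaps as long as both conditions hold. There are at most $n$ of them.

At the end, the cost is at most $(2+3A)\hat C$. Either the shortfall is below $g/2$, or we have paid more than $\hat C$ and so gained more than $g/(6A)$. Take $\kappa=\lceil6A\rceil$. □

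From now on, $(F^*,S^*)$ is an optimal solution with $|S^*|=q$, and $OPT\le B\le2\,OPT$. The next lemma is the second branch of our dichotomy. Local search with a changing penalty for unserved clients also appears in Chen's algorithm [8].

**Lemma 10 (Reduce)** *There is an absolute constant $\gamma\ge1$ with the following property. Let $\mu>0$ and $\lambda\ge B/\mu$. Suppose we have a solution of cost $C_0$ and deficit $d_0>0$, and put $\Phi=C_0+\lambda d_0$. Suppose no solution of cost at most $\gamma(\Phi+B)$ serves $q+\mu$ or more clients. Then, in time polynomial in the input size and $\Phi/B$, we can find either*

- *a feasible solution of cost at most $\Phi+\beta B$, or*
- *a solution of cost at most $\gamma\lambda\mu$ and deficit at most $d_0+C_0/\lambda+\gamma\mu$.*

**Proof:** Repeatedly perform any swap of price at most $\beta B$ that satisfies

$$\text{price}-C_a-\lambda\cdot\text{gain}\le-B/p.$$

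Each such swap lowers the cost plus $\lambda$ times the deficit by at least $B/p$. If we reach the quota, we stop with the first outcome. Otherwise, after at most $p\Phi/B$ swaps, none is available. The resulting solution $(F,S)$ has cost at most $\Phi$ and deficit at most $d_0+C_0/\lambda$.

We show that some solution of cost $O(\lambda\mu)$ serves all but $O(\mu)$ clients of $S$. Lemma 4, applied to $S$, then gives the second outcome.

The swap $(a,a^*,|Y_a|)$ has price at most $\beta C^*_{a^*}$. Since it is not available,

$$C_a+\lambda(|Y_a|-|S_a|)\le\beta C^*_{a^*}+B/p\qquad\text{for all }a\in F. \tag{5}$$

Let $H=\{a:|I_a|\le|S_a|/2\}$. These are the facilities whose clusters lie mostly outside the optimum. Put $E=\sum_{a\in H}(|Y_a|-|S_a|)$.

We use the hypothesis twice. Both times it is applied to a solution of cost $O(\Phi+B)$, which is allowed if $\gamma$ is large enough. First, Lemma 8 gives

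$$\sum_{a\in H}|I_a|+\sum_{a\notin H}|S_a\setminus S^*|\le\mu. \tag{6}$$

Second, take the solution of Lemma 7 for this $H$. It serves $q-E-\sum_{a\in H}|I_a|\ge q-E-\mu$ clients. For $a\in H$, it contains the part $J_a$ of the optimal cluster $S^*_{a^*}$ and misses the part $Y_a$. Enlarge it by Lemma 8, now using the clusters of the optimum. The hypothesis gives

$$\sum_{a\in H}\min\{|Y_a|,|J_a|\}\le E+2\mu. \tag{7}$$

In particular, $E\ge-2\mu$.

Sum (5) over $H$ and use $B\le\lambda\mu$. This gives

$$\sum_{a\in H}C_a\le(\beta+3)\lambda\mu. \tag{8}$$

Write $t^+=\max\{t,0\}$. Summing (5) over only those $a\in H$ with $|Y_a|>|S_a|$ gives $\sum_{a\in H}(|Y_a|-|S_a|)^+\le(\beta+1)\mu$. Hence $E\le(\beta+1)\mu$. Since $E\ge-2\mu$, also $\sum_{a\in H}(|S_a|-|Y_a|)^+\le(\beta+3)\mu$. Combining these with (7),

$$\sum_{a\in H}\min\{|S_a|,|J_a|\}\le(2\beta+6)\mu. \tag{9}$$

Now build the promised solution. For each $a\in H$ with $|J_a|\le|S_a|$, keep $a$ and its cluster. For every other $a\in F$, open $a^*$ and serve $J_a$ as the optimum does. This opens at most $p$ facilities. By (8), it costs at most $(\beta+4)\lambda\mu$.

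A client of $S$ left unserved lies in one of three kinds of set:

- $S_a\setminus S^*$, for some $a\notin H$;
- $J_a$, for some $a\in H$ that was kept;
- $S_a$, for some $a\in H$ that was not kept.

By (6) and (9), there are at most $(2\beta+7)\mu$ such clients. □

### 5.3 Algorithm

For a positive integer $t_0$, put

$$\varepsilon=(1-1/\kappa)^{t_0},\qquad t_1=\lceil\log_2(\gamma\kappa^{t_0})\rceil.$$

As $t_0$ grows, $\varepsilon$ falls exponentially while $t_1$ grows linearly. So we can fix an absolute constant $t_0$ such that

$$\varepsilon\,\big(1+3\gamma(t_1+1)\big)\le1/2. \tag{10}$$

Finally, let $K=\gamma\big(2^{t_1}(2\gamma+1/\varepsilon)+1\big)$. The algorithm is given in Figure 1.

> **Algorithm QL**
>
> Start with the empty solution and $m=q$. Repeat the following round with $\mu=\varepsilon m$. Stop as soon as any subroutine returns a feasible solution.
>
> **Growth phase:** Call Grow $t_0$ times, with target $q$ and budgets $\gamma B,\ \kappa\gamma B,\ \kappa^2\gamma B,\dots$ Save the result.
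>
> **Test phase:** Call Grow up to $\kappa$ more times, with target $q+\mu$ and budgets $KB,\ \kappa KB,\dots$ When a call fails, restore the saved solution and end the phase.
>
> **Reduction phase:** For $t=t_1,t_1-1,\dots,0$, call Reduce with $\lambda=2^tB/\mu$. Then halve $m$.

Figure 1: Algorithm for QL

### 5.4 Analysis

**Proof of Theorem 1:** We show that each round starts with cost at most $\gamma B$ and deficit at most $m$. This holds initially.

In the growth phase, the optimum satisfies the hypothesis of Lemma 9. So the saved solution has deficit at most $\varepsilon m=\mu$ and cost at most $\gamma\kappa^{t_0}B\le2^{t_1}B$.

The test phase starts at most $2\mu$ short of its target. If all $\kappa$ calls succeed, the shortfall falls to at most $2\mu(1-1/\kappa)^\kappa<\mu$, and the solution is feasible. So we reach the reduction phase only after a failure. A failure shows that no solution of cost at most $KB$ serves $q+\mu$ or more clients.

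We now argue by induction over the calls of the reduction phase. Each call starts with cost at most $2\gamma\lambda\mu$. For the first call this is the bound on the saved solution. For later calls it is the guarantee of the previous call, whose $\lambda$ was twice as large.

By Lemma 10, each call then adds at most $3\gamma\mu$ to the deficit. By (10), the deficit stays at most $m/2$. It follows that $\Phi\le2^{t_1}(2\gamma+1/\varepsilon)B$ in each call. Hence $\gamma(\Phi+B)\le KB$, and the hypothesis of the lemma holds.

The last call has $\lambda\mu=B$, so it leaves cost at most $\gamma B$. This restores the invariant with $m$ halved.

The deficit is an integer, so the algorithm stops within $\lfloor\log_2q\rfloor+1$ rounds. Each round takes polynomial time, since $\Phi/B$ is bounded by a constant. Every solution returned by a subroutine opens at most $p$ facilities and costs at most $(\kappa^\kappa K+\beta)B=O(OPT)$. □

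## 6 Open questions

Our ratio is far from those known for $k$-MST and for $k$-median with outliers. A moderate constant for QL would probably need a more direct argument.

Integer demands can be replaced by co-located unit clients, but this allows partial service and takes pseudo-polynomial time. Section 4 also relies on every unit of demand counting equally towards the quota. We do not know whether a constant factor is possible when profits are unrelated to demands.

Finally, the matching in Section 5 uses the fact that any facility may replace any other. It would be interesting to replace the limit $p$ by a matroid constraint, or to allow hard facility capacities.
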